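# Which Fairness Metrics Can Be Permuted Without Studentizing?

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation test that compares a metric across two groups can have the wrong level when the groups agree on the metric but differ in other ways. Studentizing repairs the test, and it has long been known that the repair is unnecessary for proportions, and for means when the groups have equal size. This paper determines all the cases in which it is unnecessary. Among analytic metrics of categorical data there is exactly one further family: the metrics whose asymptotic variance is constant or, for equal groups, affine in the distribution. This family is infinite dimensional. However, it contributes no new ratio of U-statistics, even after a monotone change of scale. For such metrics and unequal groups, the unstudentized test controls Type I error only if the metric is a function of a single proportion. We also settle the corresponding question for permutation within outcome.

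## 1 Introduction

An audit of a machine learning model usually compares a performance metric between two groups of users. Permutation tests are attractive for this task because they need nothing but a routine that evaluates the metric. DiCiccio, Vasudevan, Basu, Kenthapadi and Agarwal [3] showed that this convenience is misleading. Permuting the raw difference works for a proportion, but it fails for the area under the ROC curve (AUC), and even for the false negative rate, which looks like a proportion. Their algorithm therefore asks whether the statistic is asymptotically pivotal, and runs a bootstrap inside every permutation if it is not. They also suggest permuting the positive and negative examples separately.

This leaves a practitioner with a few metrics for which the plain test works and a few for which it fails. We address the following questions:

- Which metrics need no Studentization? Proportions qualify, and so do means if the groups have equal size [13]. Is the list complete?
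- Can a standard metric be rescued more cheaply, by a variance stabilizing transformation, by comparing ratios instead of differences, or by permuting within outcome?

The list is not complete, and we complete it for analytic metrics of categorical data (Theorem 1). The missing metrics are the solutions of a first order partial differential equation. We then show that none of the new solutions is a rescaled ratio of U-statistics, so that for the usual metrics the classical list is complete on every scale (Theorem 2). This holds on arbitrary sample spaces (Corollary 3). Among the same metrics, permutation within outcome rescues only functions of one class conditional rate (Theorem 4).

Earlier results give a variance condition to be checked for each metric and each pair of distributions. Our contribution is to solve that condition with the metric as the unknown. The hardest case is that of equal groups. There the condition says that the graph of the variance contains the chord midpoints of a whole family of submanifolds, which leads to Lie's theory of translation surfaces.

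Section 2 fixes the setting, Section 3 states the results, and Section 4 applies them to particular metrics. Sections 5 and 6 cover related work and limitations. The proofs of the results in Section 3 are in the Appendix.

## 2 Preliminaries

### 2.1 Setting

Each observation falls in one of $k$ categories, such as the four cells of a confusion matrix or the possible pairs of a label and a discrete score. For a distribution $P=(p_1,\dots,p_k)$ and a vector $f\in\mathbb R^k$, write $Pf=\sum_i p_if_i$. Products of such vectors are entrywise.

Let $\Omega$ be a nonempty open convex subset of the interior of the probability simplex. A **metric** is a real analytic function $\theta:\Omega\to\mathbb R$ whose differential never vanishes. The asymptotic variance of its plug-in estimate is

$$
V(P)=V_\theta(P)=\sum_i p_i\theta_i^2-\Big(\sum_i p_i\theta_i\Big)^2>0, \tag{1}
$$

where the $\theta_i$ are the partial derivatives of any extension of $\theta$ off the simplex. Since $\Omega$ may be a small ball, our necessary conditions also apply to functions that have critical points elsewhere.

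Groups A and B supply independent i.i.d. samples of sizes $n_A$ and $n_B$ from $P,Q\in\Omega$. Put $n=n_A+n_B$ and assume $n_A/n=\lambda+O(n^{-1/2})$ with $0<\lambda<1$. We call $(P,Q)$ a **null pair** if $\theta(P)=\theta(Q)$. For a fixed $\alpha\in(0,1/2)$, the **pooled test** rejects when

$$
T=\sqrt n\,\big(\theta(\hat P_A)-\theta(\hat P_B)\big)
$$

exceeds the $1-\alpha$ quantile of its permutation distribution. The value assigned to $\theta$ outside $\Omega$ is asymptotically irrelevant.

At a null pair, $T$ is asymptotically centered normal with variance $V(P)/\lambda+V(Q)/(1-\lambda)$. By Chung and Romano [2, Theorem 2.1], its permutation distribution converges in probability to the centered normal law with variance $V(\lambda P+(1-\lambda)Q)/(\lambda(1-\lambda))$. The rejection probability therefore tends to

$$
1-\Phi\left(z_{1-\alpha}\sqrt{\frac{V(\lambda P+(1-\lambda)Q)}{(1-\lambda)V(P)+\lambda V(Q)}}\right). \tag{2}
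$$

The test is **valid** if this limit is at most $\alpha$ at every null pair, and **calibrated** if it equals $\alpha$ at every null pair. Thus validity means

$$
(1-\lambda)V(P)+\lambda V(Q)\le V(\lambda P+(1-\lambda)Q)\qquad\text{whenever }\theta(P)=\theta(Q), \tag{3}
$$

and calibration means equality in (3). Two-sided tests give the same conditions.

We say that $\theta$ is a **function of a mean** if $\theta(P)=g(Pf)$ for a fixed $f$. It is a **function of a proportion** if $\theta(P)=g(P(E))$ for a fixed event $E$, or equivalently if $f$ can be chosen to take two values. In both cases $g$ is strictly monotone, because $d\theta\neq0$.

### 2.2 Two Illustrative Examples

Let $\omega$ be the base rate, that is, the probability of a positive label. The false negative rate has $V=\theta(1-\theta)/\omega$. The arcsine transformation removes the numerator, but no transformation removes $\omega$. With equal groups and base rates $0.8$ and $0.2$, the square root in (2) equals $0.8$ on every scale. A two-sided 5% test then has limiting rejection probability $0.117$, close to the $0.1216$ reported for this design in [3].

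Now consider the following metric of the confusion matrix:

$$
\theta=\arcsin s,\qquad s=2\sqrt{p_{TP}\,p_{TN}}-2\sqrt{p_{FP}\,p_{FN}}. \tag{4}
$$

It has the same sign as the Matthews correlation, and vanishes exactly when the prediction is independent of the label. This level set is curved, so $\theta$ is not a function of a mean. Nevertheless $\sum_i p_is_i^2=1$ and $\sum_i p_is_i=s$, so $V_s=1-s^2$ and $V_\theta=1$. The pooled test is calibrated for all group sizes.

## 3 Permutation Tests Without Studentization

### 3.1 The General Classification

**Theorem 1.** *Let $\theta$ be a metric.*

*(a) If $\lambda\ne1/2$, the pooled test is calibrated if and only if $\theta$ is a function of a proportion or $V$ is constant.*

*(b) If $\lambda=1/2$, the pooled test is calibrated if and only if $\theta$ is a function of a mean or $V$ is an affine function of $P$.*

The alternatives in (b) work for different reasons. For a mean, the mixture of a null pair stays on the same level set, and $V$ is affine along that level set. For the second family the mixture may leave the level set, but $V$ is affine everywhere. The theorem says that there is no intermediate case in which curvature of the level sets cancels curvature of $V$.

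### 3.2 Metrics of Rational Type

The square roots in (4) cannot be avoided. Call $\theta$ of **rational type** if there is a nonconstant rational function $r$ of the cell probabilities with $dr\wedge d\theta=0$ wherever $r$ is defined. In words, $\theta$ and $r$ locally have the same level sets. This covers accuracy, error rates, precision, the F-scores, Cohen's kappa and the AUC, and also the Matthews correlation, whose square is rational.

**Theorem 2.** *Let $\theta$ be a metric of rational type.*

*(a) If $\lambda\neq1/2$, the pooled test is valid if and only if $\theta$ is a function of a proportion.*

*(b) If $\lambda=1/2$, the pooled test is calibrated if and only if $\theta$ is a function of a mean.*

Part (a) concerns validity, so it excludes conservative tests as well. For every other metric of rational type, each open subset of $\Omega$ contains a null pair at which the limiting Type I error exceeds $\alpha$.

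Rational type is preserved when $\theta$ is replaced by $g(\theta)$ with $g$ analytic and $g'\neq0$. Hence no change of scale rescues a metric that the theorem excludes. Neither does a different contrast $\sqrt n\,\Psi(\hat\theta_A,\hat\theta_B)$, where $\Psi$ is analytic, $\Psi(t,t)=0$ and $\partial_1\Psi(t,t)>0$. By the delta method, both of its limit laws are those of the difference of $g(\theta)$, with $g'(t)=\partial_1\Psi(t,t)$. This includes the ratio of the two metrics.

The necessary conditions do not depend on the data being categorical.

**Corollary 3.** *On any measurable space, let $N(P)$ and $D(P)$ be the expectations of bounded measurable functions of finitely many independent draws from $P$, the second function being nonnegative. Suppose $r=N/D$ is nonconstant on $\{D>0\}$. Let $\theta=g(r)$, where $g$ is analytic with $g'\neq0$ on an open interval containing the range of $r$. Consider the finitely supported null pairs at which the three variances in (2) are positive.*

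*(a) If $\lambda\ne1/2$ and (2) is at most $\alpha$ at all of them, then $\theta$ is a function of $P(E)$ for one measurable set $E$.*

*(b) If $\lambda=1/2$ and (2) equals $\alpha$ at all of them, then $\theta$ is a function of $\int f\,dP$ for one bounded measurable $f$.*

### 3.3 Permuting Within Outcome

Now describe a group by its base rate $\omega$ and by the categorical distributions $P_+$ and $P_-$ of its positive and negative examples. The **within outcome test** uses the same statistic $T$, but permutes group membership separately among the positives and among the negatives.

This scheme is intended for metrics that do not involve the base rate, such as error rates and the AUC. Accordingly, let $\theta(P_+,P_-)$ be analytic with nonvanishing differential on a product $\Omega_+\times\Omega_-$ of open convex sets. Let $V_+$ and $V_-$ be the result of applying (1) to each argument. Validity and calibration are now required at all null pairs, with arbitrary base rates $\omega_A,\omega_B\in(0,1)$.

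**Theorem 4.** *Fix any $\lambda\in(0,1)$.*

*(a) If $\theta$ depends on $P_+$ alone, the within outcome test is calibrated if and only if $\theta$ is a function of a proportion $P_+(E)$ or $V_+$ is constant. The same holds for $P_-$.*

*(b) If $\theta$ depends on both arguments, the test is valid if and only if $V_+$ and $V_-$ are both constant. It is then calibrated.*

*(c) If $\theta$ is of rational type, the test is valid if and only if $\theta$ is a function of a single rate $P_+(E)$ or $P_-(E)$.*

Metrics $\theta(\omega,P_+,P_-)$ that depend on both the base rate and the conditional distributions fail for a simpler reason. Near a point where both derivatives are nonzero, there are null pairs with $\omega_A\ne\omega_B$. The permuted value of $T/\sqrt n$ then converges to $\theta(\omega_A,M)-\theta(\omega_B,M)$, where $M$ is the pair of pooled conditional distributions. For one ordering of the null pair this limit is negative, and the rejection probability tends to one.

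## 4 Consequences for Particular Metrics

### 4.1 Standard Metrics

A metric is a function of a mean exactly when its level sets lie in parallel hyperplanes. Those of precision and the F-scores lie in hyperplanes that are not parallel. Kappa and the Matthews correlation have the curved level set $p_{TP}p_{TN}=p_{FP}p_{FN}$. A metric that does not involve the base rate is never a function of a mean, because $\omega P_+f+(1-\omega)P_-f$ is free of $\omega$ only for constant $f$. Table 1 follows, and each entry holds on every scale.

| Metric | Pooled, $\lambda\ne1/2$: valid? | Pooled, $\lambda=1/2$: calibrated? | Within outcome: valid? |
|---|---|---|---|
| Selection rate, accuracy | Yes | Yes | No |
| Mean loss with at least three values | No | Yes | No |
| False negative rate, false positive rate | No | No | Yes |
| AUC, balanced accuracy | No | No | No |
| Precision, F-scores, kappa, Matthews correlation | No | No | No |

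**Table 1:** When Studentization can be omitted.

### 4.2 The Exceptional Families

The variance (1) is the squared length of the gradient of $\theta$ in the Fisher–Rao geometry. So $V_\theta=1$ is the eikonal equation, whose local solutions are signed distances to hypersurfaces. More generally, fix a positive affine function $\ell$ and an analytic hypersurface. The Cauchy–Kovalevskaya theorem gives, near any point of the hypersurface, a metric that vanishes on it and has $V_\theta=\ell$. For $k\ge3$, the exceptional families in Theorem 1 are therefore locally infinite dimensional.

Here is a confusion matrix metric with nonconstant affine variance. Fix $\omega_0\in(0,1)$, let TPR denote the true positive rate, and on $\{\omega>\omega_0\}$ put

$$
\theta=2\omega_0\arcsin\sqrt{\mathrm{TPR}}+\int_{\omega_0}^{\omega}\sqrt{\frac{t^2-\omega_0^2}{t^2(1-t)}}\,dt .
$$

Then $V=\omega_0^2/\omega+(\omega^2-\omega_0^2)/\omega=\omega$. The pooled test is calibrated for equal groups, although $\theta$ is not a function of a mean and $T$ is not pivotal. For unequal groups the test is invalid, by Lemma 5 in the Appendix.

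For a metric of the true and false positive rates, Theorem 4(b) leaves exactly the functions $a\arcsin\sqrt{\mathrm{TPR}}+b\arcsin\sqrt{\mathrm{FPR}}+c$ with $ab\neq0$.

### 4.3 A Conservative Test

"Calibrated" cannot be replaced by "valid" in Theorem 2(b). Take $k=3$, $z=4p_1p_2$, $s=p_1+p_2$ and $\theta=1/(1-z)$, which is not a function of a mean. Then $V=4z(s-z)/(1-z)^4$. This is affine in $s$. It is also increasing in $z$ on the feasible range $z\le s^2$, because

$$
\frac1{s-z}\le\frac1{\sqrt z}+\frac1{1-\sqrt z}<\frac1z+\frac4{1-z}.
$$

Passing from a null pair to its midpoint averages $s$ and does not decrease $z$, since $\sqrt{p_1p_2}$ is concave. So (3) holds with $\lambda=1/2$.

## 5 Related Work

Romano [13] proved that the permutation test for means has the correct asymptotic level when the sample sizes or the variances are equal. Studentization was developed as a remedy by Neuhaus [10] and Janssen [7], and in generality by Chung and Romano [2]. The last paper is the closest to ours. It gives the limits behind (2), notes that the two variances differ in general, and works out means and medians. Fogarty [4] restores validity by prepivoting, and Ritzwoller, Romano and Shaikh [12] survey the area. The fairness setting, the examples of the AUC and the false negative rate, and the within outcome scheme are taken from [3]. We know of no earlier classification of the parameters for which the unstudentized test works.

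The square root map from the simplex to the sphere goes back to Bhattacharyya [1] and Rao [11]. Holland [5] studied transformations that stabilize a whole covariance matrix, whereas we constrain the variance of one function. A function whose gradient length depends only on its value is called transnormal [15]. Our treatment of the constant variance case uses the standard fact from that theory that the gradient lines are geodesics. We cannot assume global smoothness, since a rational function may have points of indeterminacy.

Surfaces generated in several ways by translating a curve were determined by Lie [8]; see Little [9] for a modern account. The cone of tangent directions in Step 2 of Appendix A.2 and Cayley's ruled cubic in Step 4 belong to this classical theory, and we rederive what we need. The new point is that these surfaces are incompatible with the variance formula (1). We also use the extension of Lüroth's theorem due to Gordan and Igusa [6, 14].

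## 6 Conclusion

Apart from proportions, and means in groups of equal size, the unstudentized test is calibrated only for metrics with constant or affine variance. Such metrics can be designed on purpose, as (4) shows, but no new one arises by rescaling a ratio of U-statistics. With unequal groups, the only such ratios that can safely be permuted without Studentizing are functions of a proportion under pooled permutation, and functions of a class conditional rate under permutation within outcome.

Our results concern pointwise limits and analytic metrics, so they do not cover metrics defined through quantiles. We have classified the pooled tests that are valid but conservative only for rational type and unequal groups, where there are none. Section 4.3 shows that such tests exist for equal groups.

## Appendix

Put $d=k-1$ and identify the affine hull of the simplex with $\mathbb R^d$. When $d=1$ every metric is a function of a proportion, so we assume $d\ge2$ in proving Theorems 1 and 2.

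We repeatedly use the fact that an analytic function on a connected open set is zero if it vanishes on a set of positive measure. In particular, if $d\theta$ is parallel to $d(Pf)$ on such a set, it is parallel throughout $\Omega$. Convexity of $\Omega$ then makes $\theta$ a function of $Pf$.

### A.1 Proof of Theorem 1

If $d\theta_P(\xi)=0$, the level set through $P$ contains a curve $Q_\varepsilon=P+\varepsilon\xi+O(\varepsilon^2)$. Call $\theta$ **flat** if $d^2\theta_P(\xi,\xi)=0$ for all such $P$ and $\xi$. This means that the level sets are locally hyperplanes. By analyticity, flatness on an open subset implies flatness on $\Omega$.

**Lemma 5.** *If $\lambda\neq1/2$ and the pooled test is valid, then $dV\wedge d\theta=0$.*

*Proof.* At $(P,Q_\varepsilon)$, the right side of (3) minus the left side is $(1-2\lambda)\varepsilon\,dV(\xi)+O(\varepsilon^2)$. Since $\varepsilon$ can have either sign, $dV(\xi)=0$. ∎

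**Lemma 6.** *If $\theta$ is flat and the pooled test is calibrated, then $\theta$ is a function of a mean. If also $\lambda\ne1/2$, it is a function of a proportion.*

*Proof.* Work near one point, and take an analytic curve $P(c)$ through it with $\theta(P(c))=c$. Let $\psi_c\in\mathbb R^k$ be the gradient of $\theta$ at $P(c)$, centered so that $P(c)\psi_c=0$. The level set $\theta=c$ is locally the hyperplane $P\psi_c=0$. Write $\dot\psi_c$ for the derivative in $c$. Differentiating $P\psi_{\theta(P)}=0$ and using (1) gives

$$
(P\dot\psi_c)^2\,V(P)=P\psi_c^2\qquad\text{on that level set.}
$$

On the level set $V$ is positive and affine. For $\lambda=1/2$ this follows from equality in (3), and for $\lambda\neq1/2$ it is even constant, by Lemma 5. Both sides are therefore polynomials on the hyperplane, and the right side has degree at most one. It follows that $P\dot\psi_c$ is constant there, so $\dot\psi_c\in\operatorname{span}(\mathbf 1,\psi_c)$. Modulo constant vectors, $\psi_c$ thus has a fixed direction $f$, and $\theta=g(Pf)$.

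If $\lambda\ne1/2$, then $V=g'(Pf)^2\,(Pf^2-(Pf)^2)$ is constant on each level set, and hence so is $Pf^2$. This gives $f^2\in\operatorname{span}(\mathbf 1,f)$, so $f$ takes two values. ∎

The main step is the following lemma, proved in A.2.

**Lemma 7.** *If $V(P)+V(Q)=2V\big(\tfrac{P+Q}2\big)$ at every null pair, then $\theta$ is flat or $V$ is affine.*

We can now prove the theorem. Equality in (3) is immediate if $V$ is constant, or if $V$ is affine and $\lambda=1/2$. For a function of a mean, the level sets are convex and $V$ is affine on each of them. For a function of a proportion, $V$ is constant on each of them. This proves sufficiency.

Necessity in (b) follows from Lemmas 6 and 7. For (a), suppose $V$ is not constant. By Lemma 5 there is a ball on which $V=v(\theta)$ with $v$ strictly monotone. Equality in (3) gives $\theta(\lambda P+(1-\lambda)Q_\varepsilon)=\theta(P)$ in that ball. Hence

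$$
0=\lambda\theta(P)+(1-\lambda)\theta(Q_\varepsilon)-\theta(\lambda P+(1-\lambda)Q_\varepsilon)=\tfrac12\lambda(1-\lambda)\varepsilon^2d^2\theta(\xi,\xi)+o(\varepsilon^2).
$$

So $\theta$ is flat, and Lemma 6 applies. ∎

### A.2 Proof of Lemma 7

Suppose that $\theta$ is not flat and $V$ is not affine. Expanding the midpoint identity at $(P,Q_\varepsilon)$ gives

$$
d^2V(\xi,\xi)=0\qquad\text{whenever }d\theta(\xi)=0. \tag{5}
$$

Let $\Sigma\subset\mathbb R^{d+1}$ be the graph of $V$. Take a connected open piece of a level set on which the second fundamental form is nonzero, and let $L$ be its lift to $\Sigma$. By hypothesis, the midpoint of any two points of $L$ lies in $\Sigma$. We record two consequences.

(i) *These midpoints cover a nonempty open subset of $\Sigma$.* Indeed, the piece has two points with different tangent hyperplanes, and $(P,Q)\mapsto(P+Q)/2$ is a submersion onto $\mathbb R^d$ at that pair.

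(ii) *$L$ lies in no hyperplane.* Otherwise (i) would put an open subset of $\Sigma$ in that hyperplane, and $V$ would be affine.

**Step 1: reduction to two dimensions.** The tangent spaces of $L$ at two points both lie in the tangent space of $\Sigma$ at their midpoint. So any two normal spaces of $L$, each of dimension two, share a line. A family of two dimensional subspaces with this property has a common line or lies in one three dimensional subspace. (Projectively, lines that meet in pairs are concurrent or coplanar.) A common normal line would contradict (ii). Hence a fixed subspace $K$ of dimension $d-2$ is tangent to $L$ everywhere.

Then $K$ is tangent to $\Sigma$ at every midpoint. By (i) and analyticity, each $(\xi,t)\in K$ satisfies $dV(\xi)=t$ throughout $\Omega$. Thus the projection $\bar K$ of $K$ to $\mathbb R^d$ has dimension $d-2$, and $d^2V(\xi,\cdot)=0$ for $\xi\in\bar K$.

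By (5), at each point $d^2V=d\theta\otimes a+a\otimes d\theta$ for some linear form $a$. For $\xi\in\bar K$ this gives $d\theta(\xi)\,a+a(\xi)\,d\theta=0$. If $d\theta(\xi)\ne0$, evaluating at $\xi$ gives $a(\xi)=0$, and then $a=0$. But $d^2V\neq0$ on a dense set. So $d\theta$ vanishes on $\bar K$ everywhere.

Choose $f_1,f_2$ so that $\bar K$ is the kernel of the differential of $P\mapsto x=(Pf_1,Pf_2)$. Then $\theta=F(x)$. Restrict to an affine plane that meets $\Omega$ and is complementary to $\bar K$, and use $x$ as its coordinates. On this plane (1) reads

$$
V(x)=\nabla F^{\mathsf T}C(x)\,\nabla F-(x\cdot\nabla F)^2, \tag{6}
$$

where the entries $C_{ij}=P(f_if_j)$ are affine in $x$. The midpoint identity holds on the plane, $F$ is not flat, and $V$ is not affine there, since its derivatives along $\bar K$ are constant. So (5), (i) and (ii) apply with $d=2$. We work on a small open set where the level curves of $F$ have nonzero curvature.

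**Step 2: the lifted level curves have rational derivatives.** Choose analytic coordinates $(s,c)$ with $F(x(s,c))=c$, and put $X=(x,V(x))\in\mathbb R^3$. Subscripts $s$ and $c$ denote derivatives. The map $(s,t,c)\mapsto\frac12(X(s,c)+X(t,c))$ takes values in a surface. Suppressing $c$, we get

$$
\det\big(X_s(s),\,X_s(t),\,X_c(s)+X_c(t)\big)=0 .
$$

With $W=X_s\times X_c\neq0$, this says $W(s)\cdot X_s(t)=W(t)\cdot X_s(s)$. By (ii), three values of $t$ give a basis of vectors $X_s(t)$. Solving for $W(s)$ gives

$$
X_s\times X_c=\Lambda(c)\,X_s \tag{7}
$$

for a nonzero matrix $\Lambda(c)$ that is analytic in $c$. The same identity shows that $\Lambda$ is symmetric. Equation (7) is unchanged when the level curves are reparametrized.

By (7), $X_s$ lies on the cone $\{\zeta:\zeta\cdot\Lambda\zeta=0\}$. If $\Lambda$ were singular, this cone would lie in a union of two planes, and some arc would contradict (ii). So $\Lambda$ is nonsingular and indefinite. Near our point, the directions of the cone can then be written as

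$$
e(s,c)=e_0(c)+s\,e_1(c)+s^2e_2(c),
$$

where $e_0,e_1,e_2$ is a basis that is analytic in $c$. The direction of $X_s$ is not constant along a curve. After moving to a nearby point, we may therefore use the parameter of the cone as $s$, so that $X_s=\rho e$ for a scalar function $\rho\neq0$.

Both $\Lambda e$ and $e\times e_s$ are orthogonal to $e$ and $e_s$. Both are quadratic in $s$ with independent coefficient vectors, so neither has a complex zero. Their ratio is a rational function of $s$ without zeros or poles, and so $\Lambda e=\kappa(c)\,e\times e_s$ with $\kappa\ne0$. Now (7) gives $X_c=\kappa e_s+\mu e$ for a scalar function $\mu$. Equating mixed partial derivatives,

$$
\rho_ce+\rho e_c=\kappa e_{ss}+\mu_se+\mu e_s .
$$

Taking the inner product with $e\times e_s$ yields

$$
\rho\,(e\times e_s)\cdot e_c=2\kappa\det(e_0,e_1,e_2)\ne0 .
$$

Fix one value of $c$ from now on. We have shown that

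$$
X'(s)=e(s)/q(s)
$$

for a nonzero real polynomial $q$ of degree at most four. Let a bar denote the first two components of a vector. Along this curve $\nabla F\cdot\bar e=0$ and $\kappa\,\nabla F\cdot\bar e_s=1$, so $\nabla F$ is also rational in $s$.

**Step 3: the curve is a polynomial cubic.** Let $s_*$ be a complex root of $q$, and let $b\in\mathbb C^3$ be the residue of $e/q$ there. Continuing analytically $m$ times around $s_*$ replaces $X$ by $X+2\pi\mathrm i\,mb$ and leaves $\nabla F$ unchanged. Identity (6), whose left side is the third component $X_3$, persists for every integer $m$. It is quadratic in $m$, and the coefficient of $m^2$ gives $(\bar b\cdot\nabla F)^2\equiv0$. The direction of $\nabla F$ is not constant, so $\bar b=0$. The coefficient of $m$ then gives $b_3=0$.

The components of $e$ span the polynomials of degree at most two. So $h/q$ has no residues for any such polynomial $h$. If $s_*$ had multiplicity $j\le3$, the choice $h=(s-s_*)^{j-1}$ would give a nonzero residue. Hence $q$ is constant or a multiple of $(s-s_*)^4$ with $s_*$ real. In the second case, take $1/(s-s_*)$ as the new parameter. In either case $X$ becomes a polynomial of degree at most three. By (ii), the vectors $X',X'',X'''$ are independent.

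**Step 4: no cubic is compatible with (6).** Put

$$
Z(s,u)=X(s)+\tfrac u2X''(s),\qquad z=\bar Z,\qquad J=\det(z_s,z_u).
$$

For small $u\ge0$, the point $Z$ is the midpoint of $X(s\pm\sqrt u)$. So $Z_3=V(z)$ for these $u$, and by analyticity for all small $u$. At $u=0$ we have $J=\frac12\det(x',x'')\neq0$, so $(s,u)$ are local coordinates.

We have $Z_{ss}=2Z_u$ and $Z_{uu}=0$, while $Z_{su}=\frac12X'''$ is independent of $Z_s$ and $Z_u$. The second fundamental form of the graph is a nonzero multiple of $d^2V$. Hence the only null directions of $d^2V$ are $z_s$ and $z_u$. By (5), the level curves of $F$ follow one of them. They follow $z_s$ at $u=0$, and so by continuity they do so nearby. Thus $F=G(u)$ with $G'\ne0$, and $\nabla F=G'(u)\,\nu/J$, where $\nu=(-\partial_sz_2,\ \partial_sz_1)$. Equation (6) becomes

$$
\nu^{\mathsf T}C(z)\,\nu-(z\cdot\nu)^2=G'(u)^{-2}J^2Z_3 . \tag{8}
$$

For each small $u$, this is an identity of polynomials in $s$.

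We may translate $s$ and replace $(f_1,f_2)$ by an invertible affine image without changing the form of (8). This leaves three cases.

*Case 1: $x_1$ and $x_2$ are monic of degrees two and three.* Then $z\cdot\nu=-s^4+\cdots$, so its square has degree eight. The first term of (8) has degree at most seven. So does the right side, since $J$ has degree two. This is impossible.

*Case 2: $x=(s,s^3)$.* Then $z=(s,\ s^3+3su)$ and $J=3s$, and the left side of (8) is

$$
9(s^2+u)^2C_{11}-6(s^2+u)C_{12}+C_{22}-4s^6 .
$$

This has degree seven if $C_{11}$ involves $z_2$, and degree six otherwise. The right side has degree at most five, which is again impossible.

*Case 3: $x=(s,s^2)$.* Then $z=(s,\ s^2+u)$ and $J=1$, and the left side of (8) is

$$
4s^2C_{11}-4sC_{12}+C_{22}-(s^2-u)^2 .
$$

Write $C_{ij}=a_{ij}+b_{ij}s+c_{ij}(s^2+u)$. The coefficient of $s^4$ must vanish, so $c_{11}=1/4$. The coefficients of $s^3$ and $s^2$ on the left are then

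$$
4b_{11}-4c_{12}\qquad\text{and}\qquad 4a_{11}-4b_{12}+c_{22}+3u .
$$

The coefficients of $s^3$ and $s^2$ in $Z_3$ do not depend on $u$, and the first is nonzero because $X'''\ne0$. Comparing coefficients of $s^3$ in (8) shows that $G'(u)^2$ is constant. Comparing coefficients of $s^2$ then shows that $3u$ is constant. This contradiction proves the lemma. ∎

### A.3 Proof of Theorem 2

Sufficiency is part of Theorem 1. Necessity follows from the next lemma. For (a), apply it with $\ell=1$, using Lemma 5. For (b), apply it with $\ell=V$ to the second alternative of Theorem 1(b).

**Lemma 8.** *Let $\theta$ be of rational type, and let $\ell$ be affine and positive on $\Omega$. If $d(V_\theta/\ell)\wedge d\theta=0$, then $\theta$ is a function of a proportion.*

*Proof.* Let $r$ be the rational function in the definition of rational type. On a small ball $r=g(\theta)$, so $V_r=g'(\theta)^2V_\theta$. The rational functions $r$ and $V_r/\ell$ therefore have parallel differentials, and are algebraically dependent by the Jacobian criterion.

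The extended Lüroth theorem [6, 14] states that every field between $\mathbb R$ and $\mathbb R(p_1,\dots,p_d)$ with transcendence degree one over $\mathbb R$ is generated by a single element. Replace $r$ by a generator of $\mathbb R(r,V_r/\ell)$. We still have $dr\wedge d\theta=0$, and the chain rule now gives an identity of rational functions

$$
V_r=v(r)\,\ell, \tag{9}
$$

where $v$ is a nonzero rational function of one variable. The form of (9) is preserved when $r$ is replaced by $1/(r-a)$ for a constant $a$. It suffices to show that $r$ is a function of some $P(E)$. Write $\ell=Pf$. We distinguish three cases by the number of values of $f$.

**Case 1: $f$ takes at least three values.** We show that this cannot occur. The vectors $\mathbf 1$, $f_1=f$ and $f_2=f^2$ are independent. Extend them to a basis $\mathbf 1,f_1,\dots,f_d$ and use the coordinates $x_a=Pf_a$. Then $\ell=x_1$ and

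$$
V_r=\sum_{a,b}\big(P(f_af_b)-x_ax_b\big)\,\partial_ar\,\partial_br ,
$$

where each $P(f_af_b)$ is affine in $x$ and $P(f_1^2)=x_2$. Expand at $t=\infty$:

$$
r(tx_1,t^2x_2,\dots,t^2x_d)=t^jw(x)+O(t^{j-1}).
$$

Here $w\neq0$ is rational and $w(tx_1,t^2x_2,\dots,t^2x_d)=t^jw(x)$. Euler's relation gives $\sum_ax_a\partial_aw=\frac12(jw+x_1\partial_1w)$. Under the same substitution, $V_r$ therefore becomes

$$
t^{2j}\Big[x_2(\partial_1w)^2-\tfrac14(jw+x_1\partial_1w)^2\Big]+O(t^{2j-1}). \tag{10}
$$

If $j=0$ and $w$ were nonconstant, the right side of (9) would have order $t$ while (10) is $O(1)$. So $j\neq0$ or $w$ is constant, and after replacing $r$ by some $1/(r-a)$ if necessary we have $j\ge1$. The bracket in (10) is then nonzero, because $x_2$ is not the square of a rational function.

Suppose $v(r)\sim\kappa r^m$ at infinity. Comparing orders in (9) gives $2j=mj+1$, so $j=m=1$. The bracket then equals $\kappa x_1w$. Multiplying $r$ by a constant, we may take $\kappa=4$.

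Set $x_2=1$ and give $x_3,\dots,x_d$ generic values. Then $h(z)=w(z,1,x_3,\dots,x_d)$ is a nonzero rational function. It is odd, as one sees by taking $t=-1$, and it satisfies

$$
(4-z^2)h'^2-2zhh'-h^2=16zh . \tag{11}
$$

We compare leading terms in (11) at the poles of $h$, at infinity and at zero.

- At a complex pole $z_0$ with $z_0^2\neq4$, the first term would have higher order than all the others. So the only possible poles are $\pm2$.
- If $h\sim a(z-z_0)^{-e}$ at $z_0=\pm2$ with $e\geq1$, the coefficient of $(z-z_0)^{-2e-1}$ gives $2z_0a^2(e-e^2)=0$. So any such pole is simple.
- Let $h\sim az^e$ at infinity. The left side is $-(e+1)^2a^2z^{2e}$ plus lower terms, and the right side has leading term $16az^{e+1}$. This forces $e=1$ and $a=-4$.
- Let $h\sim az^e$ at zero, where $e\ge1$. The leading terms are $4e^2a^2z^{2e-2}$ and $16az^{e+1}$. This forces $e=3$ and $a=4/9$.

By the first three facts, $(4-z^2)h$ is a cubic polynomial with leading coefficient $4$. By the last, it equals $\frac{16}9z^3$. This is a contradiction.

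**Case 2: $f$ takes two values.** Then $\ell=\ell_0+\ell_1q$ with $q=P(E)$ and $\ell_1\neq0$. Use $q$ as one coordinate, and let $y$ collect coordinates for the conditional distributions on $E$ and its complement. By the law of total variance,

$$
V_r=q(1-q)r_q^2+\frac{V_E}{q}+\frac{V_{E^c}}{1-q},
$$

where $V_E$ and $V_{E^c}$ are quadratic forms in the $y$-derivatives of $r$, with coefficients depending only on $y$.

Expand $r=a(y)q^j+\cdots$ at $q=\infty$, with coefficients rational in $y$. If $j=0$ and $a$ were nonconstant, the left side of (9) would be $O(1/q)$ and the right side would have order $q$. So, as before, we may assume $j\ge1$. With $v(r)\sim\kappa r^m$, the leading terms of (9) give

$$
-j^2a^2q^{2j}=\kappa\ell_1a^mq^{mj+1}.
$$

Hence $j=m=1$, and $a=-\kappa\ell_1$ is a nonzero constant.

Suppose some later coefficient depends on $y$. Let $b(y)q^e$ be the first such term, so $e\le0$ is an integer. Let $\partial$ be a $y$-derivative with $\partial b\ne0$. Applying $\partial$ to (9) gives

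$$
-2ae\,\partial b\;q^{e+1}=-a\,\partial b\;q^{e+1}+O(q^e),
$$

because $V_E$ and $V_{E^c}$ contribute only $O(q^{2e-1})$. Then $2e=1$, which is impossible. So $r$ depends on $q$ alone.

**Case 3: $f$ is constant.** We may take $\ell=1$. Write $r=N/D$ in lowest terms, and put $R(x)=r(x_1^2,\dots,x_k^2)$ on the unit sphere $\mathbb S\subset\mathbb R^k$. The set $\mathcal Z\subset\mathbb S$ where $N$ and $D$ both vanish is closed and semialgebraic, with codimension at least two. Off $\mathcal Z$, the function $R$ is an analytic map to $\mathbb R\cup\{\infty\}$. By (1) and (9), its spherical gradient satisfies

$$
|\nabla R|^2=4v(R) \tag{12}
$$

wherever $R$ and $v(R)$ are finite.

Fix a point $x^0$ with positive coordinates at which $D\ne0$ and $\nabla R\neq0$. Let $H$ be a small connected piece of the level set through $x^0$, and let $\nu=\nabla R/|\nabla R|$. Define $G$ near zero by $G'=2\sqrt{v(G)}$ and $G(0)=R(x^0)$. Then $G^{-1}\circ R$ has unit gradient, so its gradient lines are geodesics. Thus, for $x\in H$ and small $\tau$,

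$$
R(\gamma_x(\tau))=G(\tau),\qquad \gamma_x(\tau)=x\cos\tau+\nu(x)\sin\tau . \tag{13}
$$

The left side is a ratio of trigonometric polynomials. So $G$ extends to a nonconstant analytic periodic map from $\mathbb R$ to $\mathbb R\cup\{\infty\}$, which has finitely many critical points in $[0,\pi]$. By analytic continuation, $G'^2=4v(G)$ wherever $G$ is finite, and (13) holds whenever $\gamma_x(\tau)\notin\mathcal Z$. For each $x$, this excludes only finitely many $\tau$ per period.

The $i$th coordinate of $\gamma_x$ vanishes at a unique time $\tau_i(x)\in(0,\pi)$, given by $\cot\tau_i=-\nu_i(x)/x_i$. We claim that $\tau_i$ is a critical point of $G$.

Suppose not. Replacing $r$ by $1/r$ if necessary, $G$ is a finite valued diffeomorphism on an open interval $I$ around $\tau_i$. Choose a smooth function $\eta$ with compact support in $I$ such that $|\eta'|\le1$ and $\eta(\tau)=\tau-\tau_i$ near $\tau_i$. Define $\chi=\eta\circ(G|_I)^{-1}$ on $G(I)$ and $\chi=0$ elsewhere. By (12), the gradient of $\chi\circ R$ has length at most one on $\mathbb S\setminus\mathcal Z$. Since $\mathcal Z$ has codimension at least two, paths can avoid it at arbitrarily small extra length. So $\chi\circ R$ is 1-Lipschitz for the spherical distance.

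Let $\sigma$ change the sign of the $i$th coordinate. It preserves $R$ and $\mathcal Z$, and fixes $\gamma_x(\tau_i)$. For small $\varepsilon>0$,

$$
\chi\big(R(\sigma\gamma_x(\tau_i+\varepsilon))\big)-\chi\big(R(\gamma_x(\tau_i-\varepsilon))\big)=2\varepsilon .
$$

These two points are joined by a path of length $2\varepsilon$, which follows $\gamma_x$ until time $\tau_i$ and $\sigma\gamma_x$ afterwards. The path has a corner, because the $i$th coordinate of $\gamma_x'(\tau_i)$ is nonzero. So the distance between the points is less than $2\varepsilon$. This contradicts the Lipschitz bound and proves the claim.

Each $\tau_i$ is thus continuous on $H$ with finitely many values, and hence constant. Put $\varphi_i=-\cot\tau_i$, so that $\nu_i(x)=\varphi_ix_i$ on $H$. With $P=(x_1^2,\dots,x_k^2)$, the identities $x\cdot\nu=0$ and $|\nu|=1$ read

$$
P\varphi=0,\qquad P\varphi^2=1 .
$$

The first says that the level set of $r$ is locally a hyperplane. The second then makes $\varphi^2-\mathbf 1$ a multiple of $\varphi$, so $\varphi$ takes two values. Therefore $dr$ is parallel to $d(P(E))$, for some event $E$, at the point corresponding to $x^0$. This point was arbitrary in an open set, and there are finitely many events. One event therefore works on a set of positive measure, and so everywhere. ∎

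### A.4 Proof of Corollary 3

Call a functional *polynomial* if it is the expectation of a bounded measurable function of finitely many independent draws. Sums and products of such functionals are polynomial. A polynomial functional that vanishes at all finitely supported distributions vanishes everywhere, as one sees by evaluating it at empirical measures and passing to the limit.

Applying this to $(N-cD)D$ for constants $c$ shows that $r$ is nonconstant on finitely supported distributions. So there is a finite set $S_0$, and a distribution $P_0$ with support $S_0$, at which $D>0$ and the restriction of $r$ to the simplex on $S_0$ has nonzero differential. Define the bounded measurable function

$$
f(x)=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\,r\big((1-\varepsilon)P_0+\varepsilon\delta_x\big).
$$

Let $S\supseteq S_0$ be finite. Apply Theorem 2 on a small ball in the simplex on $S$ where $D>0$ and $dr\neq0$. It shows that the rational function $r$ on this simplex depends only on one mean. Its differential at $P_0$ is nonzero and is represented by $f$, so we may take that mean to be $Pf$. Thus $r=\phi(Pf)$ for a rational function $\phi$. Restricting to $S_0$ shows that $\phi$ does not depend on $S$.

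Write $\phi=\phi_1/\phi_2$ in lowest terms. The polynomial functional $N(P)\phi_2(Pf)-D(P)\phi_1(Pf)$ vanishes at finitely supported distributions, and hence everywhere. Since $\phi_1$ and $\phi_2$ have no common zero, $r(P)=\phi(Pf)$ whenever $D(P)>0$. In case (a), $f$ takes two values on every $S$, and so on the whole space. ∎

### A.5 Proof of Theorem 4

Write $P=(P_+,P_-)$ and $Q=(Q_+,Q_-)$ for the conditional distributions of the two groups. The limiting fractions of observations in the four combinations of group and label are

$$
a_+=\lambda\omega_A,\quad a_-=\lambda(1-\omega_A),\quad b_+=(1-\lambda)\omega_B,\quad b_-=(1-\lambda)(1-\omega_B).
$$

Put $M_y=(a_yP_y+b_yQ_y)/(a_y+b_y)$ for $y=\pm$, and $M=(M_+,M_-)$.

Given the data, the permuted counts for the two labels are independent and multivariate hypergeometric. For label $y$, both permuted empirical distributions converge to $M_y$. Their difference, multiplied by $\sqrt n$, is asymptotically centered normal with covariance $(1/a_y+1/b_y)(\operatorname{diag}M_y-M_yM_y^{\mathsf T})$. By the delta method, the sampling and permutation distributions of $T$ at a null pair are asymptotically centered normal, with positive variances

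$$
\sigma_{\rm samp}^2=\sum_{y=\pm}\Big(\frac{V_y(P)}{a_y}+\frac{V_y(Q)}{b_y}\Big),\qquad
\sigma_{\rm perm}^2=\sum_{y=\pm}\Big(\frac1{a_y}+\frac1{b_y}\Big)V_y(M).
$$

Validity means $\sigma_{\rm samp}^2\le\sigma_{\rm perm}^2$ at all null pairs and base rates, and calibration means equality.

(a) If $\theta$ depends on $P_+$ alone, this is condition (3) with $\lambda$ replaced by $a_+/(a_++b_+)$. That fraction takes every value in $(0,1)$ as the base rates vary. So Theorem 1 gives (a), and Theorem 2 gives (c) for metrics of one argument.

(b) If $V_+$ and $V_-$ are constant, the two variances agree. Conversely, suppose the test is valid. Work on a product of balls on which the differentials of $\theta$ in both arguments are nonzero. Multiply $\sigma_{\rm samp}^2\le\sigma_{\rm perm}^2$ by $a_+$ and let $\omega_A\to0$. As $\omega_B$ varies, this gives

$$
V_+(P_+,P_-)\le V_+\big(Q_+,\ \mu P_-+(1-\mu)Q_-\big) \tag{14}
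$$

at every null pair and for every $\mu\in(\lambda,1)$. By continuity it also holds for $\mu=1$.

Fix $P$. By the implicit function theorem, every $Q_+$ near $P_+$ occurs in a null pair with $P$. So (14) with $\mu=1$ shows that every $P_+$ is a local minimum of $V_+(\cdot,P_-)$. Hence $V_+$ does not depend on its first argument. Likewise, every $Q_-$ near $P_-$ occurs in a null pair with $P$. So (14) with a fixed $\mu<1$ shows that every $P_-$ is a local minimum in the second argument. Thus $V_+$ is constant on the product of balls, and by analyticity everywhere. The same argument applies to $V_-$.

(c) It remains to show that no metric of rational type satisfies the condition in (b). Suppose one does, and let $r$ be the associated rational function. The constants $V_+$ and $V_-$ are positive. For every $P_-$ in some open set, $\theta(\cdot,P_-)$ is a metric of rational type with constant variance. By Lemma 8 it is a function of some $P_+(E)$. There are finitely many events, so by analyticity one $E$ works throughout. Arguing in the same way for the second argument gives $\theta=F(x,y)$, with $x=P_+(E)$ and $y=P_-(E')$.

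Then $x(1-x)F_x^2=V_+$ and $y(1-y)F_y^2=V_-$, so

$$
\Big(\frac{r_x}{r_y}\Big)^2=\Big(\frac{F_x}{F_y}\Big)^2=\frac{V_+}{V_-}\cdot\frac{y(1-y)}{x(1-x)} .
$$

The right side is not the square of a rational function, a contradiction. ∎
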